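\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[round]{natbib}
\newtheorem{asm}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{propos}{Proposition}[section]
\newtheorem{clr}{Corollary}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1}\\}

\begin{document}

\title{On the metastability of optimally controlled diffusions\\ with Skiba sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rare transitions of optimally controlled diffusions, such as the stochastic {\em shallow lake}, in any dimension. We assume additive nondegenerate noise, a strictly convex Hamiltonian, and local gradient and semiconcavity bounds that are uniform in the noise. First, we prove a sample path large deviation principle when the superdifferentials of the deterministic value function are simplices. No smoothness of the Skiba set is required, and on this set the action is the principal eigenvalue of a viscous layer. Then, we prove an Arrhenius law for bounded domains with a single attractor, provided the simplex condition fails only on a set of zero length. This is always so in dimensions one and two. Finally, we show that in dimension two, unlike dimension one, the deterministic optimal policy does not determine the Arrhenius exponent: two problems on the torus with the same deterministic value function and policy can have exponents with an arbitrarily large ratio.
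\end{abstract}

\section{Introduction}

A shallow lake that receives phosphorus from the surrounding land may be clear or turbid, and it may pass abruptly from one regime to the other. In the stochastic version of the model of \citet{CLB} and \citet{MXZ}, the amount of phosphorus obeys
\begin{equation}\label{lake}
dx(t)=\big(u(t)-bx(t)+r(x(t))\big)\,dt+\sigma x(t)\,dW_t,
\end{equation}
where $b$ is the rate of loss and $r$ is a sigmoid recycling rate. A manager chooses the load $u>0$, and the value function is
\begin{equation}\label{value}
V_\sigma(x)=\sup_u\ \EE_x\int_0^\infty e^{-\rho t}\big(\ln u(t)-cx^2(t)\big)\,dt .
\end{equation}
When $\sigma=0$, the optimally managed lake may have two stable steady states separated by a Skiba point, at which two policies are optimal and the optimal feedback jumps \citep{W03}. When $\sigma$ is small and positive, the lake makes rare transitions between these states.

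\citet{GKW} investigated this behaviour through formal expansions in the noise. \citet{KLS} characterised $V_\sigma$ as a viscosity solution, and \citet{KL23} extended their analysis, described the invariant distribution and simulated the transitions. The latter paper points out that the classical theory of metastability \citep{FW} does not apply, because the optimal drift itself depends on $\sigma$. For one state variable, this difficulty was overcome in \citet{KL24}: the mean transition time obeys an Arrhenius law, and its exponent is the potential barrier of the {\em deterministic} optimal drift.

That argument uses the explicit formula for hitting times of a one-dimensional diffusion. With several state variables, Skiba points form curves, surfaces and junctions. They can also lie inside a basin of attraction, as the weak Skiba points found numerically by \citet{GXZ} in a lake with sediment do. It is natural to ask which variational problem governs rare transitions in this situation, and whether the deterministic optimal policy still determines it.

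The present work answers both questions for problems with additive noise and a strictly convex Hamiltonian, under the bounds of Assumption \ref{A}. Near the Skiba set, the optimal drift varies across a layer of width $\sigma^2$. In this layer the manager uses controls that are never optimal without noise, and the state can travel along it. We show that the cost of doing so is a principal eigenvalue attached to the layer. This gives a large deviation principle when the superdifferentials of the deterministic value function are simplices (Theorem \ref{LDP}). It also gives an Arrhenius law for domains with a single attractor, which in the plane needs no hypothesis at all on the Skiba set (Theorem \ref{Arr}). The answer to the second question is negative. Changing the cost of controls that the deterministic manager never uses can reduce the Arrhenius exponent by an arbitrarily large factor (Theorem \ref{ex}).

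Large deviations for a fixed drift with a jump across a smooth interface were obtained by \citet{BDE} and \citet{CS}. There the action is computed from the two one-sided drifts, and Theorem \ref{ex} shows that no such formula holds here. For quadratic Hamiltonians, the Hopf--Cole transformation makes the controlled process explicit; see \citet{An} for the vanishing viscosity limit in that setting. Viscous layers are classical for conservation laws; see \citet{GX} and, recently, \citet{BCS}. \citet{KS} study particles that move in the opposite time direction and are absorbed by shocks. The use of principal eigenvalues as rates goes back to \citet{DV}, and it is familiar from homogenisation \citep{FSo}. Our main new tool is a change of variables that straightens the layer without any knowledge of the geometry of the Skiba set (Lemma \ref{straight}).

The general results are stated and proved in the next section. The shallow lake and the two-dimensional example are worked out in Section \ref{examples}.

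\section{Analytical Results}

Throughout, $\eps=\sigma^2$ and $M$ is either $\RR^d$ or a flat torus, whose functions and paths we lift to $\RR^d$. We pass from benefits to costs and minimise $\EE\int_0^\infty e^{-\rho t}\Lambda(X,\alpha)\,dt$ subject to $dX=f(X,\alpha)\,dt+\sqrt\eps\,dW$. The data may depend on $\eps$. With $H_\eps(x,p)=\sup_\alpha\{-f\cdot p-\Lambda\}$, the Hamilton-Jacobi-Bellman equation and the optimal dynamics are
\begin{gather}
\rho U_\eps+H_\eps(x,DU_\eps)=\tfrac\eps2\Delta U_\eps,\label{HJB}\\
dX_t=\beta_\eps(X_t)\,dt+\sqrt\eps\,dW_t,\qquad \beta_\eps(x)=-D_pH_\eps(x,DU_\eps(x)).\label{opt}
\end{gather}
Only these two equations will be used, under the following standing assumption.

\begin{asm}\label{A}
There is an open convex set $\mathcal P\subset\RR^d$ such that:
\begin{enumerate}
\item $H_\eps$ and $D_pH_\eps$ are continuous on $M\times\mathcal P$ and converge locally uniformly to $H$ and $D_pH$. Each $H(x,\cdot)$ is smooth and strictly convex.
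\item $U_\eps\in C^2(M)$ solves \eqref{HJB} and converges locally uniformly to a function $U$. On each compact set, for all small $\eps$, $DU_\eps$ takes values in a fixed compact subset of $\mathcal P$ and $D^2U_\eps$ is bounded above by a fixed constant.
\item If $M=\RR^d$, then $x\cdot\beta_\eps(x)\le C(1+|x|^2)$, with $C$ independent of $\eps$.
\end{enumerate}
\end{asm}

The limit $U$ is a locally semiconcave viscosity solution of $\rho U+H(x,DU)=0$. Let $S(x)$ be its superdifferential at $x$, let $E(x)$ be the linear span of $S(x)-S(x)$, and set
\[
h_x(p)=\rho U(x)+H(x,p).
\]
The compact set $S(x)$ is the convex hull of the limits of $DU$ at $x$ \citep[Chapter 3]{CaS}. Hence $h_x$ vanishes at the extreme points of $S(x)$ and is negative on the rest of $S(x)$. Define
\[
\Sigma=\{x: S(x)\text{ is not a point}\},\qquad \Sigma'=\{x: S(x)\text{ is not a simplex}\}.
\]
We call $\Sigma$ the {\em Skiba set}. Outside it, the deterministic optimal drift is $\beta_0=-D_pH(x,DU)$. An {\em optimal trajectory} is an absolutely continuous curve with $\gamma\notin\Sigma$ and $\dot\gamma=\beta_0(\gamma)$ for almost every time.

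At a point of $\Sigma'$, the set $S(x)$ has at least four extreme points. In particular, $\Sigma'$ is empty if $d=1$. If $d=2$, it is countable: at its points $S(x)$ has nonempty interior, and the superdifferentials of a concave function at distinct points have disjoint interiors.

\subsection{Statements}

We begin with the profile of the layer.

\begin{propos}\label{layer}
Let $x\notin\Sigma'$, and let $p_0,\dots,p_k$ be the vertices of $S(x)$. There is a unique concave $w_x\in C^2(\RR^d)$ such that
\begin{equation}\label{prof}
\tfrac12\Delta w=h_x(Dw),\qquad Dw(z)\in S(x)\ \text{ for all }z,
\end{equation}
and $\sup_z\,(w(z)-p_i\cdot z)=0$ for every $i$.
\end{propos}

The drift in the layer is $G_x=-Dh_x(Dw_x)$. It is invariant under translations orthogonal to $E(x)$. If $S(x)$ is a segment with unit direction $n$, then $Dw_x(z)=p_0+q(z\cdot n)n$, where $q'=2h_x(p_0+qn)$.

For $v\in\RR^d$, let $\lambda_R(x,v)$ be the principal Dirichlet eigenvalue of $-\mathcal A$ in the ball $B(0,R)$, where
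\[
\mathcal A=\tfrac12\Delta+(G_x-v)\cdot D
\]
is the generator of the layer seen from a frame moving with velocity $v$. Define
\begin{equation}\label{L}
L(x,v)=\lim_{R\to\infty}\lambda_R(x,v)\quad\text{if }x\notin\Sigma',\qquad L(x,v)=0\quad\text{if }x\in\Sigma'.
\end{equation}
If $x\notin\Sigma$, then $G_x$ is constant and $L(x,v)=\frac12|v-\beta_0(x)|^2$. The action of a path is
\[
I_T(\gamma)=\int_0^TL(\gamma,\dot\gamma)\,dt\quad\text{if }\gamma\in H^1(0,T),\qquad I_T(\gamma)=\infty\quad\text{otherwise}.
\]

\begin{thm}\label{LDP}
Let $T>0$, and let $\|\cdot\|$ be the uniform norm on $[0,T]$.
\begin{enumerate}
\item[(i)] If $K\subset M$ is compact and $F\subset C([0,T];M)$ is closed, then
\[
\limsup_{\eps\to0}\ \eps\ln\sup_{y\in K}\PP_y[X\in F]\le-\inf\{I_T(\gamma):\gamma\in F,\ \gamma(0)\in K\}.
\]
\item[(ii)] If $\gamma$ spends zero time in $\Sigma'$, $y_\eps\to\gamma(0)$ and $\eta>0$, then
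\[
\liminf_{\eps\to0}\ \eps\ln\PP_{y_\eps}\big[\|X-\gamma\|<\eta\big]\ge-I_T(\gamma).
\]
\end{enumerate}
If $\Sigma'=\emptyset$, the process started at $x$ satisfies the large deviation principle with speed $1/\eps$ and good rate function $I_T$, restricted to paths starting at $x$.
\end{thm}

For transition times, a small set $\Sigma'$ does no harm. Hypothesis (b) in the next theorem is automatic when $d\le2$.

\begin{thm}\label{Arr}
Let $D\subset M$ be a bounded open set with $\partial D=\partial\overline D\ne\emptyset$, and let $x_*\in D$. Suppose that
\begin{enumerate}
\item[(a)] for each neighbourhood $N$ of $x_*$ there is $T$ such that no optimal trajectory stays in $\overline D\setminus N$ throughout $[0,T]$;
\item[(b)] $\Sigma'\cap\overline D$ has zero one-dimensional Hausdorff measure.
\end{enumerate}
Let $\tau$ be the exit time of $X$ from $D$. Then
\[
\lim_{\eps\to0}\eps\ln\EE_{x_*}[\tau]=Q:=\inf\{I_T(\gamma):T>0,\ \gamma(0)=x_*,\ \gamma(T)\in\partial D\},
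\]
and $\eps\ln\tau\to Q$ in $\PP_{x_*}$-probability.
\end{thm}

When $d=1$, the set $\Sigma$ is countable and the time spent in it can be cut out of any path. Thus $Q$ depends only on $\beta_0$, in agreement with \citet{KL24}. This fails as soon as $d=2$.

\begin{thm}\label{ex}
Let $\rho>0$ and $\delta\in(0,1)$. On $\TT^2=(\RR/2\pi\mathbb Z)^2$, with $f(x,\alpha)=\alpha$, there are two smooth running costs $\Lambda^0,\Lambda^1$, independent of $\eps$ and uniformly convex in $\alpha$, with the following properties.
\begin{enumerate}
\item[(i)] Both problems satisfy Assumption \ref{A}. They have the same $U$ and the same $\beta_0$, with exactly two steady states $x_\pm$, both stable.
\item[(ii)] $\Lambda^0=\Lambda^1$ in a neighbourhood of the closure of the graph of $\beta_0$.
\item[(iii)] If $\tau^j$ is the time at which the optimal process of problem $j$ hits the closed unit ball about $x_+$, then
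\[
\lim_{\eps\to0}\eps\ln\EE_{x_-}[\tau^0]=1,\qquad \frac\delta2\le\lim_{\eps\to0}\eps\ln\EE_{x_-}[\tau^1]<\delta .
\]
\end{enumerate}
\end{thm}

For the lake itself, the eigenvalue can be computed. In the variable $y=\ln x$, its deterministic optimal drift is $\beta_0(y)=\big(-1/V_0'(x)-bx+r(x)\big)/x$.

\begin{clr}\label{lakecor}
Let $r\in C^2$ satisfy Assumption 1 of \citet{KL23}, and suppose that $r(x)<bx$ for $x>0$. For $r(x)=x^2/(1+x^2)$, this means $b>1/2$. Then the logarithm of the optimally controlled lake \eqref{lake}--\eqref{value}, started at a positive state, satisfies the large deviation principle with speed $\sigma^{-2}$ and action
\[
\frac12\int_{\{\gamma\notin\Sigma\}}\big(\dot\gamma-\beta_0(\gamma)\big)^2dt+\frac12\int_{\{\gamma\in\Sigma\}}\min\big\{\beta_0(\gamma-)^2,\beta_0(\gamma+)^2\big\}\,dt .
\]
\end{clr}

The theorems rest on two lemmas. The first says that near $x$, after a change of variables that is $C^1$-close to the identity, $DU_\eps$ is uniformly close to the gradient of the profile.

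\begin{lemma}\label{straight}
Let $x\notin\Sigma'$ and $\eta>0$. There are $\ell>0$ and, for small $\eps$, smooth maps $\xi_\eps:\RR^d\to\RR^d$ with $|D\xi_\eps|+\eps|D^2\xi_\eps|\le\eta$ and $\xi_\eps(x)\to0$, such that
\[
\Big|DU_\eps(y)-Dw_x\Big(\frac{y-x+\xi_\eps(y)}\eps\Big)\Big|\le\eta\qquad\text{for }|y-x|\le\ell .
\]
\end{lemma}

The second estimates the probability of following a short straight path.

\begin{lemma}\label{local}
Let $x\in M$, $v\perp E(x)$ and $\delta>0$. Let $\mathcal T(\eta,\theta)$ be the event that $|X_t-x-tv|<\eta\theta$ for all $t\in[0,\theta]$.
\begin{enumerate}
\item[(i)] If $x\notin\Sigma'$, there is $\eta>0$ such that, for all small $\theta$,
\[
\limsup_{\eps\to0}\ \eps\ln\sup_y\PP_y[\mathcal T(\eta,\theta)]\le-(L(x,v)-\delta)\theta .
\]
\item[(ii)] If $x\notin\Sigma'$ and $\eta>0$, there are points $y_\eps\to x$ such that, for all small $\theta$,
\[
\liminf_{\eps\to0}\ \eps\ln\inf_{|y-y_\eps|\le\eps/2}\PP_y[\mathcal T(\eta,\theta)]\ge-(L(x,v)+\delta)\theta .
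\]
\item[(iii)] If $x\in\Sigma$, there is $\eta>0$ such that, for all small $\theta$, the upper limit in (i) is strictly negative.
\end{enumerate}
\end{lemma}

\begin{rmk}
We do not determine the cost of staying in $\Sigma'$; the value zero in \eqref{L} is only a lower bound. The example of Theorem \ref{ex} is not a lake model. The lake with sediment of \citet{GXZ} has two states and one control, so its Hamiltonian is not strictly convex and it is not covered by Assumption \ref{A}.
\end{rmk}

\subsection{Proofs}

We first collect some standard facts. The letter $C$ denotes constants that do not depend on $\eps$ or on the small parameters $\eta,\delta,\theta$.

\smallskip\noindent{\em Superdifferentials.}
If $x_\eps\to x$, every limit point of $DU_\eps(x_\eps)$ lies in $S(x)$, by uniform semiconcavity. Every $p\in S(x)$ is such a limit: take for $x_\eps$ a local maximum point of $U_\eps(y)-p\cdot y-C|y-x|^2$. If $\gamma$ and $U\circ\gamma$ are differentiable at $t$, then $(U\circ\gamma)'(t)=p\cdot\dot\gamma(t)$ for every $p\in S(\gamma(t))$. Hence, for $\gamma\in H^1$,
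\begin{equation}\label{tangent}
\dot\gamma(t)\perp E(\gamma(t))\quad\text{for almost every }t .
\end{equation}

\noindent{\em Eigenvalues.}
For $x\notin\Sigma'$, $L(x,v)$ is the largest $\lambda$ for which $\mathcal A\phi+\lambda\phi\le0$ has a positive solution on $\RR^d$, and $\mathcal A\phi+L\phi=0$ has a positive solution \citep{Pi,BR}. If $\phi$ is the first Dirichlet eigenfunction of $\Delta$ in a ball $O$ of radius $R$, then $\mathcal A\phi^2\ge-(C_dR^{-2}+|G_x-v|^2)\phi^2$ in $O$. Therefore
\begin{equation}\label{Lbound}
0\le L(x,v)\le C_dR^{-2}+\sup_O|G_x-v|^2 .
\end{equation}
In particular, $L(x,v)\le C(1+|v|^2)$, locally uniformly in $x$.

\smallskip\noindent{\em Comparison with Brownian motion.}
Let $\PP^0_y$ be the law of $y+\sqrt\eps W$. Let $\mathcal E$ be an event that depends on the path up to time $t$, and on which the path stays in a compact set where $|\beta_\eps|\le C_0$. Girsanov's theorem and the Cauchy--Schwarz inequality give
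\begin{equation}\label{gir}
\PP^0_y[\mathcal E]^2\,e^{-C_0^2t/\eps}\le\PP_y[\mathcal E]\le\PP_y^0[\mathcal E]^{1/2}\,e^{C_0^2t/(2\eps)} .
\end{equation}
By Assumption \ref{A}.3, the process $\ln(1+|X|^2)$ has drift at most $C$ and quadratic variation at most $\eps t$. The exponential martingale inequality, \eqref{gir} and Schilder's theorem then show that $X$ is exponentially tight, uniformly over starting points in a compact set.

Fix $t,\eta>0$. Consider the event that $X$ follows the segment from $y$ to $y'$, traversed at constant speed in time $t$, to within $\eta$, and ends in $B(y',\eps/2)$. We call this {\em steering}. By \eqref{gir} and conditioning on the Brownian endpoint, its $\PP_y$-probability is at least
\begin{equation}\label{steer}
\exp\Big\{-\frac1\eps\Big(\frac{|y'-y|^2}t+C_0^2t+o(1)\Big)\Big\},
\end{equation}
uniformly for $y,y'$ in a compact set.

\pf{Proposition \ref{layer}}
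The case $k=0$ is trivial, so let $k\ge1$ and write $h=h_x$, $S=S(x)$. Let $\WW$ be the set of concave $C^2$ solutions of \eqref{prof}, with the topology of $C^1_{\rm loc}$. By interior elliptic estimates, its elements are smooth and their derivatives of each positive order are uniformly bounded. So a sequence in $\WW$ that is bounded at the origin has a convergent subsequence. For $w\in\WW$, let $\pi_0(z),\dots,\pi_k(z)$ be the barycentric coordinates of $Dw(z)$, and set
\[
a_i(w)=\sup_z\,(w(z)-p_i\cdot z)\in(-\infty,\infty],\qquad g_i(z)=a_i(w)+p_i\cdot z-w(z)\ge0 .
\]

\noindent{\em Step 1.} There are $\eta_0,C>0$, independent of $w$, such that
\begin{equation}\label{gap}
g_i(z)\le C(1-\pi_i(z))\ \text{ whenever }1-\pi_i(z)\le\eta_0,\qquad\text{and}\qquad\min_ig_i\le C .
\end{equation}
Fix $i$, and put $\varphi(z)=w(z)-p_i\cdot z$, $m=1-\pi_i$ and $e=-Dh(p_i)$. Strict convexity gives $e\cdot(p_j-p_i)>0$ for $j\ne i$. Since $D\varphi=\sum_{j\ne i}\pi_j(p_j-p_i)$, we have $|D\varphi|\le Cm$, and there is a closed convex cone $\mathcal C$, with $e$ in its interior, such that
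\[
\zeta\cdot D\varphi\ge C^{-1}|\zeta|\,m\qquad\text{for }\zeta\in\mathcal C .
\]
By concavity, $\zeta\cdot D\varphi(z+\zeta)\le\zeta\cdot D\varphi(z)$. Hence
\begin{equation}\label{cone}
m(z+\zeta)\le C_1m(z)\qquad\text{for }\zeta\in\mathcal C .
\end{equation}
The function $h$ is negative on the compact set $\{p\in S:\pi_i=1/2\}$ and vanishes at $p_i$. By convexity, $-\Delta\varphi=-2h(Dw)\ge C^{-1}m$ wherever $m\le1/2$.

Rescale $e$ so that $\overline B(e,1)\subset\mathcal C$. Let $m(z)\le\eta_0:=1/(2C_1)$ and $O=B(z+Re,R)$. On $\overline O$, \eqref{cone} gives
\[
C_1^{-1}m(z+2Re)\le m\le C_1m(z)\le1/2 .
\]
The divergence theorem then yields
\[
C^{-1}R^d\,m(z+2Re)\le-\int_O\Delta\varphi\le CR^{d-1}m(z).
\]
For a fixed large $R$, we obtain $m(z+2Re)\le m(z)/2$. Iterating and using \eqref{cone}, we find $\int_0^\infty m(z+te)\,dt\le Cm(z)$. Now $\varphi$ is nondecreasing in the directions of $\mathcal C$, and for every $y$ we have $z+te\in y+\mathcal C$ when $t$ is large. So $\sup\varphi=\lim_{t\to\infty}\varphi(z+te)$, and
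\[
g_i(z)=\int_0^\infty e\cdot D\varphi(z+te)\,dt\le Cm(z).
\]

For the second bound, the divergence theorem shows that the average of $-h(Dw)$ over any ball of radius $R$ is at most $C/R$. For a fixed large $R$, every such ball thus contains a point where $1-\pi_i\le\eta_0$ for some $i$. There $g_i\le C$, and $g_i$ is Lipschitz. This proves \eqref{gap}.

\smallskip\noindent{\em Step 2.} The map $a=(a_0,\dots,a_k)$ is injective on $\WW$.

Let $dZ=-Dh(Dw(Z))\,dt+dW$ with $Z_0=z$. Differentiating \eqref{prof} shows that $Dw(Z_t)$ is a bounded martingale. It converges almost surely, and its quadratic variation $\int_0^\infty|D^2w(Z_t)|^2dt$ is finite. Then $\int_0^\infty h(Dw(Z_t))^2dt$ is finite too, so the limit is a vertex of $S$. It equals $p_i$ with probability $\pi_i(z)$. By \eqref{gap}, $\min_ig_i(Z_t)\to0$ boundedly, and
\begin{equation}\label{finite}
\pi_i(z)>0\quad\Longrightarrow\quad a_i(w)<\infty .
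\end{equation}
Suppose $\tilde w\in\WW$ has $a(\tilde w)=a(w)$. Then $\tilde w-w\le\min_ig_i$. The process $(\tilde w-w)(Z_t)$ is a submartingale, since its drift is
\[
h(D\tilde w)-h(Dw)-Dh(Dw)\cdot(D\tilde w-Dw)\ge0 .
\]
Hence $(\tilde w-w)(z)\le\EE[\min_ig_i(Z_t)]\to0$. By symmetry, $\tilde w=w$.

\smallskip\noindent{\em Step 3.} For $w_n,w\in\WW$,
\begin{equation}\label{homeo}
w_n\to w\quad\Longleftrightarrow\quad a(w_n)\to a(w)\ \text{ in }(-\infty,\infty]^{k+1}.
\end{equation}
Let $w_n\to w$. As a supremum, $a_i$ is lower semicontinuous. If $a_i(w)<\infty$, then $w-p_i\cdot z$ is bounded above, so its gradient takes arbitrarily small values. Given $\eta<\eta_0$, choose $z$ with $1-\pi_i(z)<\eta$. For large $n$, \eqref{gap} gives $a_i(w_n)\le w_n(z)-p_i\cdot z+C\eta$. Hence $\limsup a_i(w_n)\le a_i(w)+C\eta$, and $a$ is continuous.

Conversely, let $a(w_n)\to a(w)$. By \eqref{gap}, $|w_n(0)-\min_ia_i(w_n)|\le C$, so $w_n(0)$ is bounded. Every limit point of $(w_n)$ equals $w$, by continuity and Step 2.

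\smallskip\noindent{\em Step 4.} Let $y_n\to x$ and $\eps_n\to0$, and consider
\begin{equation}\label{blow}
w_n(z)=\frac{U_{\eps_n}(y_n+\eps_nz)-U_{\eps_n}(y_n)}{\eps_n}.
\end{equation}
On each compact set, $Dw_n$ is bounded, $D^2w_n\le C\eps_n$, and $\frac12\Delta w_n=h(Dw_n)+o(1)$. By $W^{2,p}$ estimates, a subsequence converges in $C^1_{\rm loc}$. The limit is concave, its gradient lies in $S$, and by elliptic regularity it belongs to $\WW$.

Choose $y_n$ so that $DU_{\eps_n}(y_n)$ tends to the barycentre of $S$. By \eqref{finite}, the limit $w$ has all $a_i(w)$ finite. Finally,
\begin{equation}\label{shift}
a_i\big(w(\cdot+z)+s\big)=a_i(w)+p_i\cdot z+s .
\end{equation}
The $p_i$ are affinely independent, so every $A\in\RR^{k+1}$ equals $a(w^A)$ for exactly one $w^A\in\WW$. The profile is $w_x=w^0$.\hfill$\Box$

\pf{Lemma \ref{straight}}
If $k=0$, we take $\xi_\eps=0$. Otherwise, we keep the preceding notation and assume that $x=0$. Let $D^2U_\eps\le C_2I$ near the origin. For small $\delta,\ell>0$, define
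\[
u_i(y)=\max_{|y'|\le2\ell}\big\{U_\eps(y')-p_i\cdot y'-\delta|y'-y|\big\},\qquad A_i(y)=\frac{u_i(y)+p_i\cdot y-U_\eps(y)}\eps .
\]
Each $u_i$ is $\delta$-Lipschitz on $\RR^d$. We claim that
\begin{equation}\label{claim}
\lim_{\delta\to0}\ \limsup_{\ell\to0}\ \limsup_{\eps\to0}\ \sup_{|y|\le\ell}\big|DU_\eps(y)-Dw^{A(y)}(0)\big|=0 .
\end{equation}

Fix $\delta$ first. Let $\ell_n\to0$, $\eps_n/\ell_n\to0$ and $|y_n|\le\ell_n$, and suppose that the functions \eqref{blow} converge to $w\in\WW$. We have
\[
A_i(y_n)=\max\big\{w_n(z)-p_i\cdot z-\delta|z|:\ |y_n+\eps_nz|\le2\ell_n\big\}.
\]
The maximum is taken over balls that exhaust $\RR^d$, and on which $\eps_n|z|\le3\ell_n$. We show that
\begin{equation}\label{sandwich}
\sup_z\{w(z)-p_i\cdot z-\delta|z|\}\le\liminf_nA_i(y_n)\le\limsup_nA_i(y_n)\le a_i(w).
\end{equation}
The first inequality is clear. For the last one, assume that $a_i(w)<\infty$ and take $R>2(a_i(w)+1)/\delta$. The function $w_n(z)-p_i\cdot z-\frac12C_2\eps_n|z|^2$ is concave and vanishes at $0$. For large $n$ it is at most $a_i(w)+1$ on $|z|=R$, hence at most $\delta|z|/2$ on $|z|\ge R$. Also, $\frac12C_2\eps_n|z|^2\le\delta|z|/2$ for large $n$. So the points with $|z|\ge R$ contribute at most $0\le a_i(w)$ to the maximum. The other points contribute at most $a_i(w)+o(1)$. This proves \eqref{sandwich}.

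Suppose that \eqref{claim} fails. Then there are $\delta_j\to0$ and, for each $j$, a sequence as above along which the error in \eqref{claim} exceeds a constant $\eta_1>0$ independent of $j$. Let $\hat w_j\in\WW$ be the corresponding limit. Passing to a subsequence, $\hat w_j\to w\in\WW$. For $\hat w_j$ and $\delta_j$, both outer terms in \eqref{sandwich} tend to $a_i(w)$, by \eqref{homeo}. Along a diagonal sequence, we therefore have $A(y)\to a(w)$ and $DU_\eps(y)\to Dw(0)$. By \eqref{homeo} again, $Dw^{A(y)}(0)\to Dw(0)$. This contradiction proves \eqref{claim}.

Let $J:\RR^{k+1}\to E(x)$ be the linear map defined by $(p_i-p_0)\cdot JA=A_i-A_0$. It vanishes on constant vectors, and it sends $(p_i\cdot y)_i$ to the orthogonal projection of $y$ on $E(x)$. By \eqref{shift}, $Dw^A(0)=Dw_x(JA)$. Since $Dw_x$ is invariant under translations orthogonal to $E(x)$,
\[
Dw^{A(y)}(0)=Dw_x\Big(\frac{y+Ju(y)}\eps\Big).
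\]
Let $\xi_\eps$ be the mollification of $Ju$ at scale $\eps$. Then $|D\xi_\eps|+\eps|D^2\xi_\eps|\le C\delta$ and $|\xi_\eps-Ju|\le C\delta\eps$. As $D^2w_x$ is bounded, replacing $Ju$ by $\xi_\eps$ adds an error of at most $C\delta$. If $C_2\ell\le\delta$, semiconcavity and $p_i\in S(0)$ give
\[
\lim_{\eps\to0}u_i(0)=\max_{|y'|\le2\ell}\{U(y')-p_i\cdot y'-\delta|y'|\}=U(0)
\]
for every $i$, and so $\xi_\eps(0)\to0$. The lemma follows on choosing first $\delta$ and then $\ell$ small.\hfill$\Box$

\pf{Lemma \ref{local}}
Let $x\notin\Sigma'$ and write $L=L(x,v)$. Apply Lemma \ref{straight} with accuracy $\eta'<1/2$, and put $\Xi(y)=y-x+\xi_\eps(y)$. After reducing $\ell$, we have $|\beta_\eps-G_x(\Xi/\eps)|\le C\eta'$ on $B(x,\ell)$. Define
\[
Y_s=\Xi(X_{\eps s})/\eps-sv .
\]
Since $v\perp E(x)$, we have $G_x(Y_s+sv)=G_x(Y_s)$. By It\^o's formula, as long as $X$ stays in $B(x,\ell)$,
\begin{equation}\label{Y}
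dY_s=\big(G_x(Y_s)-v+O(\eta')\big)\,ds+\big(I+O(\eta')\big)\,d\widetilde W_s ,
\end{equation}
where $\widetilde W$ is a Brownian motion.

(i) Take $\eta'=\eta$, and let $\phi>0$ solve $\mathcal A\phi=-L\phi$ on $\RR^d$. The Harnack and Schauder estimates give $|D\phi|+|D^2\phi|\le C\phi$. By \eqref{Y}, $e^{(L-C\eta)s}\phi(Y_s)$ is a supermartingale until $X$ leaves $B(x,\ell)$. For small $\theta$, on $\mathcal T(\eta,\theta)$ the process does not leave this ball before time $\theta$, and $|Y_{\theta/\eps}-Y_0|\le C\eta\theta/\eps$. Since $\ln\phi$ is Lipschitz, we obtain
\[
\PP_y[\mathcal T(\eta,\theta)]\le e^{-(L-C\eta)\theta/\eps},
\]
and it suffices to take $\eta$ small.

(ii) Choose $R\ge2$ and $\kappa\in(0,1)$ with $(1+\kappa)\lambda_R<L+\delta/2$. Let $\phi$ be the principal eigenfunction in $B(0,R)$, and let $\psi=\phi^{1+\kappa}$. In this paragraph, constants may depend on $R$. By \eqref{Y}, for small $\eta'$ the drift of $\psi(Y)$ is at least
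\[
(1+\kappa)\phi^{\kappa-1}\Big(-\lambda_R\phi^2-C\eta'\phi+\frac\kappa4|D\phi|^2\Big).
\]
By Hopf's lemma, $\phi+|D\phi|$ is bounded away from zero, so $\phi\le C(\phi^2+|D\phi|^2)$. If $\eta'$ is small enough, the drift is therefore at least $-(L+\delta)\psi$.

As $\xi_\eps$ is a contraction, $\Xi$ has a unique zero $y_\eps$, and $|y_\eps-x|\le2|\xi_\eps(x)|\to0$. If $|X_0-y_\eps|\le\eps/2$, then $|Y_0|\le1$. Moreover, $|Y_{t/\eps}|\le R$ implies
\[
|X_t-y_\eps-tv|\le2(R\eps+\eta'|v|t).
\]
Take $\eta'$ with $2\eta'|v|<\eta$, and then $\theta$ and $\eps$ small. Up to time $\theta/\eps$, and as long as $Y$ stays in $B(0,R)$, the process $X$ stays in $B(x,\ell)$ and satisfies the inequality defining $\mathcal T(\eta,\theta)$. Thus $e^{(L+\delta)s}\psi(Y_s)$, stopped on leaving $B(0,R)$, is a submartingale on $[0,\theta/\eps]$. It vanishes at the exit, so
\[
\PP_y[\mathcal T(\eta,\theta)]\ge\frac{\min_{|z|\le1}\psi}{\max\psi}\,e^{-(L+\delta)\theta/\eps}.
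\]

(iii) Now let $x\in\Sigma$. Choose $\bar p\in S(x)$ with $h_x(\bar p)=-4\mu<0$, and put $\Psi(y)=U_\eps(y)-\bar p\cdot y$. By \eqref{HJB}, the drift of $\Psi(X)$ is
\[
\rho U_\eps+H_\eps(X,DU_\eps)+D_pH_\eps(X,DU_\eps)\cdot(\bar p-DU_\eps).
\]
By convexity of $h_x$, this is at most $-2\mu$ when $X$ is near $x$ and $\eps$ is small. The directional derivative of $U$ at $x$ along $v$ is $\min_{p\in S(x)}p\cdot v=\bar p\cdot v$. Hence, if $\eta$, then $\theta$, and then $\eps$ are small, we have $\Psi(X_\theta)-\Psi(X_0)\ge-\mu\theta$ on $\mathcal T(\eta,\theta)$. On this event the martingale part of $\Psi(X)$ is at least $\mu\theta$, while its quadratic variation is at most $C\eps\theta$. The probability of this is at most $e^{-\mu^2\theta/(2C\eps)}$.\hfill$\Box$

\pf{Theorem \ref{LDP}}
We first note that $I_T$ is well defined. The map $S$ is upper semicontinuous, so $\{(x,v):x\notin\Sigma',\ v\perp E(x)\}$ is a Borel set. On it, Lemma \ref{local} and \eqref{steer} show that
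\[
L(x,v)=\lim_{\eta\to0}\ \limsup_{\theta\to0}\ \limsup_{\eps\to0}\ -\frac\eps\theta\ln\PP_x[\mathcal T(\eta,\theta)],
\]
where the limits may be taken along fixed sequences. So $L$ is Borel there. For $\gamma\in H^1$, the function $l(t)=L(\gamma(t),\dot\gamma(t))$ is then integrable, by \eqref{tangent} and \eqref{Lbound}.

Call $t\in(0,T)$ {\em good} if $\gamma(t)\notin\Sigma'$, $\dot\gamma(t)$ exists and is orthogonal to $E(\gamma(t))$, and $t$ is a Lebesgue point of $l$ and of $|\dot\gamma|^2$. Almost every $t$ with $\gamma(t)\notin\Sigma'$ is good.

Fix $\delta\in(0,1)$. For a good $t$, put $v=\dot\gamma(t)$, and let $\eta(t)\le\delta$ be as in Lemma \ref{local}(i) for $(\gamma(t),v)$. For all sufficiently small $\theta$, the following hold:
\begin{itemize}
\item Lemma \ref{local}(i) applies, and Lemma \ref{local}(ii) applies with $\eta=\delta$ and duration $(1-\delta)\theta$;
\item $|\gamma(t+s)-\gamma(t)-sv|\le\eta(t)\theta/2$ for $0\le s\le\theta$, and $\theta(1+|v|)\le\delta$;
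\item the averages of $l$ and $|\dot\gamma|^2$ over $[t,t+\theta]$ are within $\delta$ of their values at $t$.
\end{itemize}
By Vitali's theorem, finitely many disjoint intervals $[t_j,t_j+\theta_j]\subset(0,T)$ of this kind cover the good times, up to a set of measure less than $\delta$. Write $v_j=\dot\gamma(t_j)$.

(i) Suppose that $\|X-\gamma\|<\min_j\eta(t_j)\theta_j/2$. Then, for every $j$, the process $X_{t_j+\cdot}$ realises the event in Lemma \ref{local}(i). Use the Markov property, and let $\delta\to0$. Since $l=0$ when $\gamma\in\Sigma'$, we obtain
\begin{equation}\label{tube}
\lim_{\eta\to0}\ \limsup_{\eps\to0}\ \eps\ln\sup_y\PP_y\big[\|X-\gamma\|<\eta\big]\le-I_T(\gamma).
\end{equation}
For $\gamma\notin H^1$, \eqref{tube} follows from \eqref{gir} and Schilder's theorem. Exponential tightness and a finite covering now give (i).

(ii) We may assume that $\gamma\in H^1$. The gaps between our intervals now have total length less than $\delta$. We prescribe the path piece by piece.

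During the gap before $t_j$, we steer to the ball of radius $\eps/2$ given by Lemma \ref{local}(ii), whose centre tends to $\gamma(t_j)$. For the next $(1-\delta)\theta_j$ units of time, we require the event in that lemma. The process is then within $\delta\theta_j(2+|v_j|)$ of $\gamma(t_j+\theta_j)$, and we steer to this point in the remaining time $\delta\theta_j$. During the last gap, we steer to $\gamma(T)$.

Each piece lasts at most $\delta$. If $\delta$ and the steering tolerance are small, the whole path is within $\eta$ of $\gamma$. By the Markov property, \eqref{steer} and the Cauchy--Schwarz inequality, the probability of all this is at least $e^{-(\Gamma+o(1))/\eps}$, where
\[
\Gamma=\sum_j(l(t_j)+\delta)\theta_j+\delta\sum_j\theta_j\big((2+|v_j|)^2+C_0^2\big)+\int_{\rm gaps}\big(|\dot\gamma|^2+C_0^2\big)\,dt .
\]
As $\limsup_{\delta\to0}\Gamma\le I_T(\gamma)$, this proves (ii).

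If $\Sigma'=\emptyset$, then (ii) gives equality in \eqref{tube}, so $I_T$ is lower semicontinuous. Its level sets among paths starting at $x$ are compact, by exponential tightness.\hfill$\Box$

\pf{Theorem \ref{Arr}}
Let $\delta>0$ be small and $N=B(x_*,\delta)$. We first show that there is $T$ such that, for small $\eps$,
\begin{equation}\label{linger}
\sup_{y\in\overline D}\PP_y\big[X_t\in\overline D\setminus N\text{ for all }t\le T\big]\le e^{-(Q+1)/\eps}.
\end{equation}
Take $T_0$ from (a), and let $\gamma:[0,T_0]\to\overline D\setminus N$ be continuous. If $\gamma\in H^1$, it is not an optimal trajectory. So there is a time $t<T_0$ at which $\dot\gamma(t)$ exists, \eqref{tangent} holds, and either $\gamma(t)\in\Sigma$ or $\dot\gamma(t)\ne\beta_0(\gamma(t))$. By Lemma \ref{local}(iii) or (i), some neighbourhood of $\gamma$ has exponentially small probability. If $\gamma\notin H^1$, the same is true by \eqref{tube}. By exponential tightness and a finite covering, the probability of staying in $\overline D\setminus N$ up to time $T_0$ is exponentially small, uniformly in $y$. The Markov property gives \eqref{linger}.

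\smallskip\noindent{\em Upper bound.}
Choose a path $\gamma$ in $\overline D$, from $x_*$ to $\partial D$, with action at most $Q+\delta$. By (b) and the area formula, $\dot\gamma=0$ almost everywhere on $\{t:\gamma(t)\in\Sigma'\}$. Deleting this set of times gives a path with the same endpoints and action that spends zero time in $\Sigma'$.

From any point of $D$, by \eqref{linger}, the process leaves $D$ or reaches $\overline N$ before time $T$ with probability at least $1/2$. From $\overline N$, we steer to $x_*$ in time $\delta$ and follow the new path to within $\delta$. We then steer, in time $\delta$, to a point outside $\overline D$ within distance $\delta$ of its endpoint. By \eqref{steer} and Theorem \ref{LDP}(ii), there is $T'$ such that
\[
\inf_{y\in D}\PP_y[\tau\le T']\ge e^{-(Q+C\delta)/\eps}.
\]
Hence $\EE_{x_*}[\tau]\le T'e^{(Q+C\delta)/\eps}$. Markov's inequality gives the upper bound in probability.

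\smallskip\noindent{\em Lower bound.}
Since $L\le C(1+|v|^2)$ near $x_*$, every path from $\overline N$ to $\partial D$ has action at least $Q-C\delta$. Let $\vartheta$ be the first time $t\ge1$ with $X_t\in\overline N$. If $\tau\le\vartheta$, then either $\tau\le T+1$, or $X$ stays in $\overline D\setminus N$ during $[1,T+1]$. Theorem \ref{LDP}(i) and \eqref{linger} give
\[
\sup_{y\in\overline N}\PP_y[\tau\le\vartheta]\le e^{-(Q-C\delta)/\eps}.
\]
Each such cycle lasts at least one unit of time. By the strong Markov property, $\PP_{x_*}[\tau\le n]\le ne^{-(Q-C\delta)/\eps}$ for every integer $n\ge1$. This proves both lower bounds if $Q>0$. If $Q=0$, they follow from \eqref{gir}, which shows that $\PP_{x_*}[\tau\le t]\to0$ for a small fixed $t>0$.\hfill$\Box$

\section{Applications}\label{examples}

\subsection{The shallow lake}

We prove Corollary \ref{lakecor}. Put $U_\eps(y)=-V_\sigma(e^y)$ and $g(y)=e^{-y}r(e^y)-b<0$. We use the following results of \citet[Section 2.1]{KL23}. For $0<\sigma^2<\rho+2b$, $V_\sigma$ is a classical solution of its Hamilton-Jacobi-Bellman equation on $(0,\infty)$, and $V_\sigma(x)+cx^2/(\rho+2b-\sigma^2)$ is decreasing. Moreover, $V_\sigma\to V_0$ locally uniformly. The optimal load is $-1/V_\sigma'$ \citep[Theorem 3]{KL24}. In the variable $y$, we obtain \eqref{HJB} and \eqref{opt} with $\mathcal P=(0,\infty)$ and
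\[
H_\eps(y,p)=-\Big(g(y)-\frac\eps2\Big)p-\ln p-1+y-ce^{2y},\qquad\beta_\eps=\frac1{U_\eps'}+g-\frac\eps2 .
\]

We check Assumption \ref{A}. Part 1 is clear. The monotonicity above gives $U_\eps'(y)\ge2ce^{2y}/(\rho+2b)$. So $\beta_\eps$ is bounded above for $y\ge0$. It is also bounded below, which proves part 3.

Since $g<0$, on a compact interval \eqref{HJB} forces $U_\eps''>0$ wherever $U'_\eps$ exceeds a suitable constant. A large value of $U_\eps'$ would thus persist on a unit interval to its right, contradicting the local boundedness of $U_\eps$. Hence $U_\eps'$ is locally uniformly bounded.

Finally, with $H_\eps$ abbreviated to $H$, the function $N=U_\eps''$ satisfies
\[
\rho N+H_{yy}+2H_{yp}N+H_{pp}N^2+H_pN'=\tfrac\eps2N'' .
\]
Let $\zeta$ be a smooth cutoff function. At a positive maximum of $\zeta^2N$, we have $\zeta N'=-2\zeta'N$ and $\zeta^2N''\le CN$. As $H_{pp}$ is bounded below by a positive constant there, $\zeta^2N^2\le C(1+N)$. Thus $\zeta^2N\le C$, which completes part 2.

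Since $d=1$, Theorem \ref{LDP} gives the large deviation principle. By \eqref{tangent}, it remains to compute $L(y,0)$ for $y\in\Sigma$. Write $h=h_y$ and $q=w_y'$. Then $q'=2h(q)$, and $q$ decreases from one endpoint of $S(y)$ to the other. Conjugating by $\exp(-\int G_y)$ turns $-\mathcal A$ into the Schr\"odinger operator $-\frac12\partial_z^2+\mathcal V(q(z))$, where
\[
\mathcal V=\tfrac12(G_y^2+G_y')=\tfrac12(h')^2-hh'',\qquad\frac{d\mathcal V}{dq}=-hh''' .
\]
For the lake, $h'''=-2/q^3$, so the potential is monotone in $z$. The bottom of the spectrum is therefore the smaller of its limits at $\pm\infty$, which are $\frac12\beta_0(y\pm)^2$.\hfill$\Box$

\subsection{Two problems with the same deterministic solution}

We prove Theorem \ref{ex}. The idea is to make the layer wide and its drift weak, so that motion along the Skiba set costs almost nothing.

\smallskip\noindent{\em The first problem.}
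Let $b_1=\pi/2$ and $b_2=\pi$. For $i=1,2$, choose a smooth even function $u_i$ on $[-b_i,b_i]$ such that
\[
u_i(0)=0,\qquad u_i''(0)>0,\qquad u_i'>0\ \text{ on }(0,b_i],\qquad u_i''=-\rho\ \text{ near }b_i,
\]
with $u_1(b_1)=1/2$ and $u_2(b_2)=\delta/4$. Extend $u_i$ with period $2b_i$, and set
\[
U(x)=u_1(x_1)+u_2(x_2),\qquad\Phi=\rho U+\tfrac12|DU|^2,\qquad H^0(x,p)=\tfrac12|p|^2-\Phi(x).
\]
The function $\Phi$ is smooth on $\TT^2$, because $\rho u_i+\frac12(u_i')^2$ is constant near the kinks of $u_i$. The function $U$ is semiconcave and solves $\rho U+H^0(x,DU)=0$ almost everywhere, so it is the viscosity solution. We have $\beta_0=-DU$, whose only zeros are the stable points $x_-=(0,0)$ and $x_+=(\pi,0)$. The Skiba set is
\[
\Sigma=\{x_1=\pm\pi/2\}\cup\{x_2=\pi\},
\]
and $\Sigma'$ consists of the two crossing points.

\smallskip\noindent{\em The second problem.}
For a small $\kappa>0$, choose a smooth $\widetilde U$ with $\rho|\widetilde U-U|\le\kappa/2$. Choose a smooth convex function $\chi$ with $\chi'>0$, $\chi>-2\kappa$, and $\chi(s)=s$ for $s\ge-\kappa$. By convexity, $\chi'(s)\le2\kappa/|s|$ for $s<0$. Define
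\[
H^1=\chi\big(\rho\widetilde U+H^0\big)-\rho\widetilde U .
\]
This Hamiltonian is smooth and uniformly convex in $p$. It equals $H^0$ on the open set $\{\rho U+H^0>-\kappa/2\}$, and $\rho U+H^1\le-\kappa/2$ elsewhere. Hence $\rho U+H^0$ and $\rho U+H^1$ have the same sign everywhere, and $U$ is also the viscosity solution for $H^1$. The closure of the graph of $DU$ lies in that open set. So the two problems have the same $\beta_0$, and the running costs
\[
\Lambda^j(x,\alpha)=\sup_p\{-\alpha\cdot p-H^j(x,p)\}
\]
satisfy (ii).

For both problems, \eqref{HJB} has a smooth solution, which is the value function and converges uniformly to $U$ \citep[see][]{FS}. Differentiating once and evaluating at a maximum of $|DU_\eps|$ gives $\rho|DU_\eps|\le\sup|D_xH^j|<\infty$. Differentiating twice and evaluating at a maximum of $\partial_{ee}U_\eps$ over $x$ and unit vectors $e$ gives $|D\partial_eU_\eps|^2\le C(1+|D\partial_eU_\eps|)$ at that point. So $D^2U_\eps$ is bounded above, and (i) is proved.

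\smallskip\noindent{\em The exponents.}
Take $D=\TT^2\setminus\overline B(x_+,1)$ and $x_*=x_-$. Along an optimal trajectory, $U$ decreases at rate $|DU|^2$, which is bounded below away from $x_\pm$. Thus Theorem \ref{Arr} applies to both problems. Let $Q^0,Q^1$ be the two exponents. Outside $\Sigma$, in both problems,
\begin{equation}\label{grad}
L(x,v)=\tfrac12|v+DU|^2\ge2\,DU\cdot v,
\end{equation}
with equality if $v=DU$, and $L=0$ if $v=-DU$. Every path from $x_-$ to $\partial D$ crosses $\{x_1=\pm\pi/2\}$, where $U\ge1/2$.

In the first problem, $G_x=-Dw_x$. For $x\notin\Sigma'$, $v\perp E(x)$ and $p\in S(x)$, we get
\[
\mathcal Ae^{2w_x}=(\Delta w_x-2v\cdot Dw_x)\,e^{2w_x}\le-2(p\cdot v)\,e^{2w_x},
\]
so $L(x,v)\ge2p\cdot v$. Hence $L(\gamma,\dot\gamma)\ge2(U\circ\gamma)'$ almost everywhere along any path, and $Q^0\ge1$. Conversely, move along $\{x_2=0\}$. After an arbitrarily short initial segment, climb with velocity $DU$ to $(\pi/2,0)$, and then descend with velocity $-DU$. This shows that $Q^0=1$.

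In the second problem, \eqref{grad} holds until the path first meets $\Sigma$. Hence $Q^1\ge2\min_\Sigma U=\delta/2$. For the upper bound, consider $x=(x_1,\pi)\notin\Sigma'$, and let $m=u_2'(\pi-)>0$. Then $S(x)=\{u_1'(x_1)\}\times[-m,m]$ and $Dw_x(z)=(u_1'(x_1),q(z_2))$. The function $q$ decreases from $m$ to $-m$, and
\[
q'=2\Big[\chi\Big(\frac{q^2-m^2}2+s_0\Big)-s_0\Big]\ge-6\kappa,\qquad s_0=\rho(\widetilde U-U)(x).
\]
So $|q|\le m/2$ on a ball of radius $m/(12\kappa)$. For small $\kappa$, the argument of $\chi$ is at most $-m^2/4$ on this ball, and there
\[
|G_x|=\chi'\,|Dw_x|\le C\kappa .
\]
Here and below, $C$ does not depend on $\kappa$ or $x_1$. By \eqref{Lbound},
\[
L\big((x_1,\pi),(\kappa,0)\big)\le C\kappa^2 .
\]

Now climb from $x_-$ to $(0,\pi)$ along $\{x_1=0\}$, at a cost arbitrarily close to $2u_2(\pi)=\delta/2$. Move along $\{x_2=\pi\}$ to $(\pi,\pi)$ with speed $\kappa$. This takes time $\pi/\kappa$ and costs at most $C\kappa$. Finally, descend along $\{x_1=\pi\}$ to $\partial D$ at no cost. Thus $Q^1\le\delta/2+C\kappa$, which is less than $\delta$ when $\kappa$ is small. This proves (iii).\hfill$\Box$

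\begin{thebibliography}{99}\small

\bibitem[Anantharaman(2004)]{An}
Anantharaman, N. (2004). On the zero-temperature or vanishing viscosity limit for certain Markov processes arising from Lagrangian dynamics. {\em J. Eur. Math. Soc.}, 6, 207--276.

\bibitem[Berestycki and Rossi(2015)]{BR}
Berestycki, H., \& Rossi, L. (2015). Generalizations and properties of the principal eigenvalue of elliptic operators in unbounded domains. {\em Comm. Pure Appl. Math.}, 68, 1014--1065.

\bibitem[Bou\'e et~al.(2000)]{BDE}
Bou\'e, M., Dupuis, P., \& Ellis, R. S. (2000). Large deviations for small noise diffusions with discontinuous statistics. {\em Probab. Theory Related Fields}, 116, 125--149.

\bibitem[Bressan et~al.(2026)]{BCS}
Bressan, A., Caravenna, L., \& Shen, W. (2026). Local asymptotic patterns for viscous approximations of conservation laws. arXiv:2605.00189.

\bibitem[Cannarsa and Sinestrari(2004)]{CaS}
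Cannarsa, P., \& Sinestrari, C. (2004). {\em Semiconcave functions, Hamilton-Jacobi equations, and optimal control}. Birkh\"auser.

\bibitem[Carpenter et~al.(1999)]{CLB}
Carpenter, S. R., Ludwig, D., \& Brock, W. A. (1999). Management of eutrophication for lakes subject to potentially irreversible change. {\em Ecol. Appl.}, 9, 751--771.

\bibitem[Chiang and Sheu(2000)]{CS}
Chiang, T.-S., \& Sheu, S.-J. (2000). Large deviation of diffusion processes with discontinuous drift and their occupation times. {\em Ann. Probab.}, 28, 140--165.

\bibitem[Donsker and Varadhan(1975)]{DV}
Donsker, M. D., \& Varadhan, S. R. S. (1975). On a variational formula for the principal eigenvalue for operators with maximum principle. {\em Proc. Natl. Acad. Sci. USA}, 72, 780--783.

\bibitem[Fleming and Soner(2006)]{FS}
Fleming, W. H., \& Soner, H. M. (2006). {\em Controlled Markov processes and viscosity solutions} (2nd ed.). Springer.

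\bibitem[Freidlin and Sowers(1999)]{FSo}
Freidlin, M. I., \& Sowers, R. B. (1999). A comparison of homogenization and large deviations, with applications to wavefront propagation. {\em Stochastic Process. Appl.}, 82, 23--52.

\bibitem[Freidlin and Wentzell(2012)]{FW}
Freidlin, M. I., \& Wentzell, A. D. (2012). {\em Random perturbations of dynamical systems} (3rd ed.). Springer.

\bibitem[Goodman and Xin(1992)]{GX}
Goodman, J., \& Xin, Z. (1992). Viscous limits for piecewise smooth solutions to systems of conservation laws. {\em Arch. Ration. Mech. Anal.}, 121, 235--265.

\bibitem[Grass et~al.(2015)]{GKW}
Grass, D., Kiseleva, T., \& Wagener, F. (2015). Small-noise asymptotics of Hamilton-Jacobi-Bellman equations and bifurcations of stochastic optimal control problems. {\em Commun. Nonlinear Sci. Numer. Simul.}, 22, 38--54.

\bibitem[Grass et~al.(2017)]{GXZ}
Grass, D., Xepapadeas, A., \& de Zeeuw, A. (2017). Optimal management of ecosystem services with pollution traps: the lake model revisited. {\em J. Assoc. Environ. Resour. Econ.}, 4, 1121--1154.

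\bibitem[Khanin and Sobolevski(2016)]{KS}
Khanin, K., \& Sobolevski, A. (2016). On dynamics of Lagrangian trajectories for Hamilton-Jacobi equations. {\em Arch. Ration. Mech. Anal.}, 219, 861--885.

\bibitem[Kossioris et~al.(2017)]{KLS}
Kossioris, G. T., Loulakis, M., \& Souganidis, P. E. (2017). The deterministic and stochastic shallow lake problem. arXiv:1712.04210.

\bibitem[Koutsimpela and Loulakis(2023)]{KL23}
Koutsimpela, A., \& Loulakis, M. (2023). On the optimally controlled stochastic shallow lake. arXiv:2309.02885.

\bibitem[Koutsimpela and Loulakis(2024)]{KL24}
Koutsimpela, A., \& Loulakis, M. (2024). Optimal control, viscosity approximation and Arrhenius law for the shallow lake problem. arXiv:2401.07642.

\bibitem[M\"aler et~al.(2003)]{MXZ}
M\"aler, K.-G., Xepapadeas, A., \& de Zeeuw, A. (2003). The economics of shallow lakes. {\em Environ. Resour. Econ.}, 26, 603--624.

\bibitem[Pinsky(1995)]{Pi}
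Pinsky, R. G. (1995). {\em Positive harmonic functions and diffusion}. Cambridge University Press.

\bibitem[Wagener(2003)]{W03}
Wagener, F. O. O. (2003). Skiba points and heteroclinic bifurcations, with applications to the shallow lake system. {\em J. Econom. Dynam. Control}, 27, 1533--1561.

\end{thebibliography}

\end{document}
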